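# Worst-Case Exponents of McCormick and Convex-Cover Branch and Bound for Sum-Rate/CRB Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Wang, Liu, and Liu proposed a branch and bound (B&B) algorithm that optimizes a weighted combination of the sum rate of $K$ users and a Cramér–Rao bound (CRB). It reaches accuracy $\epsilon$ within about $(2K\Gamma_{\max}/\epsilon)^K$ iterations, where $\Gamma_{\max}$ is the largest single-user signal-to-noise ratio. We determine how far this guarantee can be improved, in the worst case over instances with $\Gamma_{\max}\le K^2$, as $K\to\infty$ and uniformly in $0<\epsilon\le1$. First, their algorithm needs $(K/\epsilon)^{(1+o(1))K}$ iterations, and no other choice of boxes for its McCormick relaxation lowers the exponent. Second, every method that keeps the objective and covers the feasible set by convex sets needs $(K/\epsilon)^{(1/2-o(1))K}$ sets, whatever branching and cuts it uses. Third, a simple ratio-branching algorithm attains this exponent. Both lower bounds come from a construction of channels whose near-optimal rate vectors form a plateau of almost full dimension. The hard instances depend on $K$ and $\epsilon$, and their sensing weight is polynomially large in $K/\epsilon$.

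## I. Introduction

In integrated sensing and communication (ISAC), one transmitted signal both carries data and probes a target. The beamformers must therefore balance a communication metric against an estimation metric such as the CRB [3]. When the communication metric is the sum rate, the design problem is nonconvex. Certified global solutions are then the reference against which faster methods are judged.

Wu, Wang, Liu, and Liu [1], extending [2], compute such solutions by branching on signal-to-interference-plus-noise ratios (SINRs) and relaxing bilinear terms by McCormick envelopes. Their Theorem 2 bounds the number of iterations by

$$\left\lceil(\Gamma_{\max}/\delta_\epsilon)^K\right\rceil+1,\qquad \delta_\epsilon=(e^{\epsilon/K}-1)/2 .$$

This is essentially the size of a full grid, and their experiments use far fewer iterations. The gap could come from the analysis, the branching rule, the relaxation, or the existence of difficult channels. This paper separates these possibilities.

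### A. Related Works

**Algorithms for sum-rate/CRB design.** Later work has reduced the dimension of the convex subproblems [4] and developed fast local methods [5]. We know of no lower bound on the size of the search tree for this problem. Second-order relaxations, which need order $\epsilon^{-1/2}$ intervals per branching coordinate, are familiar from indefinite quadratic programming [6] and multicast beamforming [7]. Branching on interference levels appears in [8]. Our upper bound uses the classical parametrization of a product by a ratio [9], and its role is to show that our lower bound is attained.

**Lower bounds for B&B.** Cluster analysis predicts order $\epsilon^{-K/2}$ boxes around a nondegenerate minimizer for a first-order relaxation [10]. For black-box Lipschitz functions, the cost of certification is governed by packings of near-optimal sets [11]. Neither result says how flat a beamforming objective can be. Exponential lower bounds under general disjunctions are known for integer programs [12]. Our passage from a plateau to a lower bound is a midpoint argument, as in [13], [14]. The new ingredient is the plateau itself.

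**Tools.** We use the nuclear-norm duality for beamforming with fixed covariance [15], the variational formula underlying WMMSE [16], and Gauss–Radau bounds on the logarithm [17]. We also use the pigeonhole argument for equal power sums [18, §21.9].

### B. Our Contributions

For every $\delta\in(0,1)$ and all $K\ge K_0(\delta)$, we prove the following.

- **A plateau.** For each resolution $0<\tau\le K^{-1/2}$, some instance has $\tau^{-(1-\delta)K}$ rate vectors that are separated at scale $\tau$ and are all within $\tau^3$ of optimal. Its channels have equal norms and pairwise correlations $O_\delta(1/K)$. In contrast, exactly orthogonal channels give a convex problem [1, Lemma 1].
- **Two lower bounds.** For every $0<\epsilon\le1$, the relaxation of [1] can require $(K/\epsilon)^{(1-\delta)K}$ boxes. Arbitrary convex relaxations of the constraints can require $(K/\epsilon)^{(1-\delta)K/2}$ subproblems. No complexity assumption is used.
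- **Matching upper bounds.** On every instance, $\Gamma_{\max}$ in the guarantee of [1] can be replaced by $O(\log(1+\Gamma_{\max}))$. Ratio branching then halves the exponent of $K/\epsilon$.

The lower bounds concern certification of optimality in the worst case. They do not cover methods that reformulate the objective, and they say nothing about random channels. The threshold $K_0(\delta)$ is very large, so the results are compatible with the small-$K$ experiments in [1].

### C. Organization and Notations

Section II defines the problem and the certificates. Section III constructs the plateau. Sections IV and V give the lower and upper bounds, and Section VI concludes. The main proofs are in the appendices.

*Notations:* Logarithms are natural unless a base is shown, and $[K]=\{1,\dots,K\}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The all-one vector is $\mathbf 1$.

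## II. System Model and Problem Formulation

### A. System Model

A base station with $N_t$ antennas and power budget $P_T$ serves users with channels $\mathbf h_k$ and unit noise variance. Let $\mathbf R$ be the transmit covariance and $\mathbf W_k$ the covariance of stream $k$. The signal and interference powers of user $k$ are

$$S_k=\mathbf h_k^H\mathbf W_k\mathbf h_k,\qquad I_k=\mathbf h_k^H(\mathbf R-\mathbf W_k)\mathbf h_k .$$

The CRB of an extended target is proportional to $\operatorname{Tr}(\mathbf R^{-1})$. For $\rho>0$ and $\mathbf V=(\mathbf R,\{\mathbf W_k\},\{\Gamma_k\})$, the problem is

$$\min\ \Phi(\mathbf V)=-\sum_k\log(1+\Gamma_k)+\rho\operatorname{Tr}(\mathbf R^{-1})\tag{1a}$$

$$\text{s.t.}\quad\operatorname{Tr}\mathbf R\le P_T,\quad \mathbf R\succ0,\quad \mathbf R\succeq\sum_k\mathbf W_k,\quad \mathbf W_k\succeq0,\quad\Gamma_k\ge0,\tag{1b}$$

$$S_k\ge\Gamma_k(1+I_k),\qquad k\in[K].\tag{1c}$$

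It is equivalent to the rank-one beamforming problem [1, Proposition 1]. Denote its optimal value by $\Phi^\star$, and put

$$r_k=\log(1+\Gamma_k),\quad b_k=P_T\|\mathbf h_k\|^2,\quad\Gamma_{\max}=\max_kb_k,\quad L=\log(1+\Gamma_{\max}).$$

Constraint (1b) implies $0\le S_k,I_k\le b_k$.

### B. Certificates of Optimality

Let $\mathcal Q=\prod_k[\ell_k,u_k]$ be a box in $\mathcal Q^0=\prod_k[0,b_k]$. The McCormick envelope relaxation $\mathrm{MER}(\mathcal Q)$ minimizes $\Phi$ subject to (1b), $\boldsymbol\Gamma\in\mathcal Q$, and

$$S_k\ge\Gamma_k+\ell_kI_k,\qquad S_k\ge\Gamma_k+u_kI_k-(u_k-\Gamma_k)b_k .\tag{2}$$

This is the relaxation of [1], with each auxiliary product variable set to the larger of its two lower bounds.

**Definition 1.** A *box certificate* of accuracy $\epsilon$ is a family of boxes covering $\mathcal Q^0$, each with MER value at least $\Phi^\star-\epsilon$. A *convex certificate* of accuracy $\epsilon$ is a family of convex subsets of (1b) that covers the feasible set of (1), with $\Phi\ge\Phi^\star-\epsilon$ on every member.

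If the algorithm of [1] stops after $t$ splits, its leaves form a box certificate with $t+1$ members. More generally, consider a B&B method whose bounds come from minimizing $\Phi$ over convex relaxations of its nodes. Its leaves, including those discarded by bounding, form a convex certificate. This allows arbitrary branching regions, valid convex cuts, and auxiliary variables, and even the exact convex hull of each node.

## III. A Plateau of Near-Optimal Solutions

### A. Reduction to an Isotropic Covariance

For large $\rho$, the optimal covariance is nearly isotropic, and the sum rate has a $K$-dimensional description. For $d\ge0$, define

$$\lambda(d)=\frac{1+\sqrt{1+4d^2}}2,\qquad\phi(d)=2\lambda(d)-2-\log\lambda(d).$$

**Lemma 1.** *Let $N_t=P_T=K$, and let $\mathbf H=[\mathbf h_1,\dots,\mathbf h_K]$ be real and nonsingular, with $\|\mathbf h_k\|^2=s\ge1$. Put $\mathbf G=\mathbf H^\top\mathbf H/(1+s)$, $\mathbf D=\operatorname{Diag}(\mathbf d)$, and*

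$$\Psi(\mathbf d)=2\operatorname{Tr}\big((\mathbf D\mathbf G\mathbf D)^{1/2}\big)-\sum_k\phi(d_k).$$

*Let $\mathrm{SR}^\star$ be the largest sum rate attainable with $\mathbf R=\mathbf I$.*

*(a) We have $\mathrm{SR}^\star=\sup_{\mathbf d>0}\Psi(\mathbf d)$.*

*(b) Suppose $\mathbf d>0$ and $\Psi(\mathbf d)\ge\mathrm{SR}^\star-\eta$, where $\eta<1/3$. Use the columns of the orthogonal polar factor of $\mathbf H\mathbf D$ as beamformers, and take equality in (1c). Then $\mathbf R=\mathbf I$, $\sum_kr_k\ge\mathrm{SR}^\star-\eta$, and $|r_k-\log\lambda(d_k)|\le\sqrt{3\eta}$.*

*(c) We have $\Phi^\star\ge\rho K-\mathrm{SR}^\star-3K^3s^2/\rho$.*

*Proof:* See Appendix A.

### B. Decoupling the Users

We will take $\mathbf G$ proportional to the identity plus a matrix of bounded rank. The perturbation has eigenvalues of both signs, so concavity of $\log\det$ does not apply directly. The next lemma supplies the inequality we need.

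**Lemma 2.** *Let $\kappa\ge2$, $v\ge1$, $m=2^v$, and $\beta=(96\kappa^6/m)^{1/2}$, and suppose $v\beta\le1$. Let the rows of $\mathbf A\in\mathbb R^{m\times v}$ be all vectors in $\{\pm m^{-1/2}\}^v$. For a diagonal matrix $\boldsymbol\Lambda$ with diagonal entries in $[1/\kappa,\kappa]$, put*

$$\mathbf B=\beta\mathbf I+\mathbf A\big(\boldsymbol\Lambda-(1+\beta)\mathbf I\big)\mathbf A^\top,\qquad F(\boldsymbol\psi)=\log\det\big(\mathbf I+\mathbf B\operatorname{Diag}(\boldsymbol\psi)\big).$$

*Then $F(\boldsymbol\psi)\le F(\bar\psi\mathbf 1)$ for all $\boldsymbol\psi\in[0,1]^m$, where $\bar\psi$ is the mean of $\boldsymbol\psi$.*

*Proof:* See Appendix B.

Lemma 2 will bound $\Psi$ by a sum of identical functions of one variable. Up to a small error, this function is $\log x$, minus a linear term, minus a positive combination of the functions

$$g_\mu(x)=\frac{(\mu^2-1)^2\,x}{\mu(x+\mu)},$$

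where $\mu^2$ ranges over the eigenvalues of $\mathbf I+\mathbf B$. Choosing these eigenvalues from a quadrature rule cancels the logarithm to high order. The following lemma shows that the cancellation can be restored exactly after a small perturbation.

**Lemma 3.** *For each integer $q\ge2$, there are weights $\nu_1,\dots,\nu_p>0$, a compact set $\Theta\subset(0,1/4]\times(0,\infty)^p$, constants $\eta,C>0$, and a set*

$$\Omega=\{x\in\mathbb C:|x-1|\le1/2\}\cup[x_0,x_1],\qquad 0<x_0<1<x_1,$$

*with the following property. For $\theta=(c,\mu_1,\dots,\mu_p)\in\Theta$, let $\tilde f_\theta,\tilde g_\theta$ be analytic on $\operatorname{Re}x>0$ and jointly continuous in $(\theta,x)$. Assume that*

- *on $(0,\infty)$, both are real and nondecreasing, $\tilde g_\theta\ge0$, and $\tilde f_\theta'(x)\le1/x$;*
- *on $\Omega$, $|\tilde f_\theta-\log|\le\eta$ and $|\tilde g_\theta-\sum_i\nu_ig_{\mu_i}|\le\eta$.*

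*Then, for some $\theta\in\Theta$, the function $U(x)=\tilde f_\theta(x)-cx-\tilde g_\theta(x)$ satisfies*

$$U(x)\le U(1)\quad(x>0),\qquad U(x)\ge U(1)-C(x-1)^{2q}\quad(1\le x\le3/2).\tag{3}$$

*Proof:* See Appendix C.

### C. The Plateau

**Theorem 1.** *For every $\delta\in(0,1)$, there are $K_0$ and $C$ such that the following holds for all $K\ge K_0$ and $0<\tau\le K^{-1/2}$. There is an instance with real channels and*

$$N_t=P_T=K,\quad\rho=K^6/\tau^3,\quad\|\mathbf h_k\|^2=s\in[1,K],\quad|\mathbf h_i^\top\mathbf h_k|\le Cs/K\quad(i\ne k).$$

*It has feasible points $\mathbf V^{\mathbf j}$ indexed by a set $\mathcal J\subset\mathbb Z^K$ with $|\mathcal J|\ge\tau^{-(1-\delta)K}$. These points have $\mathbf R=\mathbf I$ and equality in (1c), and they satisfy:*

*(i) $\Phi(\mathbf V^{\mathbf j})\le\Phi^\star+\tau^3$ for all $\mathbf j$;*

*(ii) $\frac\tau4|j_k-j_k'|\le|r_k^{\mathbf j}-r_k^{\mathbf j'}|\le1$ for all $\mathbf j,\mathbf j'$ and $k$;*

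*(iii) for each $k$, either $r_k^{\mathbf j}$ is independent of $\mathbf j$, or $I_k^{\mathbf j}\ge1$ for all $\mathbf j$.*

*Proof:* See Appendix D.

A unit cube in rate space contains about $\tau^{-K}$ grid points of spacing $\tau$. At this resolution, the near-optimal set therefore has almost the largest possible dimension.

## IV. Lower Bounds for Branch and Bound

**Theorem 2.** *For every $\delta\in(0,1)$, there is $K_0$ such that the following holds for all $K\ge K_0$ and $0<\epsilon\le1$.*

*(a) On some $K$-user instance, every box certificate of accuracy $\epsilon$ has at least $(K/\epsilon)^{(1-\delta)K}$ members.*

*(b) On some $K$-user instance, every convex certificate of accuracy $\epsilon$ has at least $(K/\epsilon)^{(1-\delta)K/2}$ members.*

*Both instances have $N_t=P_T=K$, $\Gamma_{\max}\le K^2$, and $\rho\le K^9/\epsilon^3$.*

*Proof:* See Appendix E.

The proof uses only the plateau points and points constructed from pairs of them. This gives two further consequences.

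**Corollary 1.** *(a) On the instance in Theorem 2(a), the same bound holds if a pruning policy may delete, free of charge, any box that contains no SINR vector of an $(\epsilon/K)^3$-optimal point.*

*(b) On the instance in Theorem 2(b), every mixed-integer convex relaxation of the feasible set on which $\Phi\ge\Phi^\star-\epsilon$ has at least $\frac{(1-\delta)K}2\log_2(K/\epsilon)$ integer variables.*

*Proof:* In (a), the remaining boxes still cover the plateau. In (b), lift each plateau point and classify it by the parities of its integer variables, as in [14]. The midpoint of two points in one class belongs to the relaxation. The count in Appendix E therefore applies to the classes. ∎

Part (a) bears on learned pruning, such as the policy in [1]. To beat the bound on these instances, a policy must discard boxes whose best value is within $(\epsilon/K)^3$ of the optimum.

## V. Matching Upper Bounds

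### A. A Ratio-Based Relaxation

Write $x_k=1+\Gamma_k$ and $y_k=1+I_k$. Constraint (1c) becomes $x_ky_k\le S_k+y_k$, and every feasible point has $\log(x_k/y_k)\in[-L,L]$. For a box in these coordinates with center $\boldsymbol\zeta$ and side lengths $\Delta_k$, replace (1c) by the convex constraints

$$\tfrac14\big(e^{-\zeta_k/2}x_k+e^{\zeta_k/2}y_k\big)^2\le\cosh^2(\Delta_k/4)\,(S_k+y_k).\tag{4}$$

**Lemma 4.** *Every feasible point whose log-ratios lie in the box satisfies (4). Conversely, given a point satisfying (1b) and (4), resetting $\Gamma_k=S_k/y_k$ makes it feasible and increases $\Phi$ by at most $\sum_k\Delta_k^2/16$.*

*Proof:* The left side of (4) equals $x_ky_k\cosh^2\big((\log(x_k/y_k)-\zeta_k)/2\big)$. This proves the first claim. It also shows that (4) implies $x_k\le\cosh^2(\Delta_k/4)(1+S_k/y_k)$. Now use $2\log\cosh(\Delta/4)\le\Delta^2/16$. ∎

### B. The Algorithm and Its Complexity

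**Algorithm 1 (ratio branching).**

1. Start with the single box $[-L,L]^K$.
2. For each new box, minimize $\Phi$ subject to (1b) and (4). Assign the value $+\infty$ if this is infeasible. Otherwise, update the best feasible point using Lemma 4.
3. Select a box of least relaxation value. Stop if this value is within $\epsilon$ of the best feasible value.
4. Bisect a longest side of that box and return to step 2.

**Theorem 3.** *For every instance and every $0<\epsilon\le1$, the algorithm of [1] stops after at most $\max\{1,3KL/\epsilon\}^K$ splits. Ratio branching returns an $\epsilon$-optimal point and a convex certificate of accuracy $\epsilon$ with at most $\max\{1,L\sqrt{K/\epsilon}\}^K$ members.*

*Proof:* See Appendix F.

Since $L=K^{o(1)}$ when $\Gamma_{\max}\le K^2$, Theorems 2 and 3 determine both exponents.

**Corollary 2.** *Over $K$-user instances with $\Gamma_{\max}\le K^2$ and arbitrary $\rho>0$, the following worst-case values hold as $K\to\infty$, uniformly in $0<\epsilon\le1$.*

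| Quantity | Worst case |
|---|---|
| Iterations of the algorithm of [1]; size of the smallest box certificate | $(K/\epsilon)^{(1+o(1))K}$ |
| Iterations of ratio branching; size of the smallest convex certificate | $(K/\epsilon)^{(1/2+o(1))K}$ |

## VI. Conclusion

The sum-rate/CRB problem can have a near-optimal set of almost full dimension. As a result, the exponent of $K/\epsilon$ in the guarantee of [1] is asymptotically exact. A different relaxation halves it, and no convex relaxation of the constraints of (1) can reduce it further. We have not determined the exact exponents for small $K$, or for a single instance as $\epsilon\to0$.

## Appendix A: Proof of Lemma 1

Let $|a|<1$, $r=-\log(1-a^2)$, $\lambda=\lambda(d)$, and $y=\log\lambda-r$. From $2da\le\lambda a^2+d^2/\lambda$ and $d^2=\lambda^2-\lambda$, we get

$$r-2da+\phi(d)\ge e^y-1-y\ge0.\tag{5}$$

For $a\ge0$, the left side vanishes at $d=a/(1-a^2)$.

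Consider a feasible point with $\mathbf R=\mathbf I$. Put $a_k=\sqrt{S_k/(1+s)}$ and $\mathbf w_k=\mathbf W_k\mathbf h_k/\sqrt{S_k}$, with $\mathbf w_k=\mathbf 0$ if $S_k=0$. Then $r_k\le-\log(1-a_k^2)$. By Cauchy–Schwarz, $\mathbf w_k\mathbf w_k^H\preceq\mathbf W_k$, so $\mathbf W=[\mathbf w_1,\dots,\mathbf w_K]$ is a contraction. Hence

$$\sum_kd_ka_k=\frac{\operatorname{Tr}(\mathbf D\mathbf H^\top\mathbf W)}{\sqrt{1+s}}\le\operatorname{Tr}\big((\mathbf D\mathbf G\mathbf D)^{1/2}\big).\tag{6}$$

Taking $d_k=a_k/(1-a_k^2)$ and using continuity of $\Psi$ gives $\mathrm{SR}^\star\le\sup\Psi$.

Conversely, the polar factor of $\mathbf H\mathbf D$ gives equality in (6), with $a_k=\mathbf h_k^\top\mathbf w_k/\sqrt{1+s}$. Summing (5) gives

$$\sum_kr_k-\Psi(\mathbf d)\ge\sum_k(e^{y_k}-1-y_k)\ge0 .$$

This proves (a). It also proves (b), because the left side is at most $\eta$ and $e^y-1-y\ge\min\{y^2,1\}/3$.

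For (c), take any feasible point and let $t=\|\mathbf R-\mathbf I\|$. Since $\operatorname{Tr}\mathbf R\le K$,

$$\operatorname{Tr}(\mathbf R^{-1})-K\ge\operatorname{Tr}(\mathbf R+\mathbf R^{-1}-2\mathbf I)\ge t^2/K .$$

Replace $(\mathbf R,\mathbf W_k)$ by $(\mathbf I,\mathbf W_k/(1+t))$. The quantity $1+S_k+I_k$ decreases by a factor of at most $1+t$, and $I_k$ increases by at most $2ts$. Each attainable rate thus decreases by at most $3ts$. Therefore

$$\Phi\ge\rho K-\mathrm{SR}^\star+\rho t^2/K-3Kst .$$

Minimizing over $t$ proves (c). ∎

## Appendix B: Proof of Lemma 2

Put $\boldsymbol\Delta=\boldsymbol\Lambda-(1+\beta)\mathbf I$, so that $\|\boldsymbol\Delta\|\le\kappa$. Let $h(t)=t/(1+\beta t)$ and $f(\mathbf Y)=\log\det(\mathbf I+\boldsymbol\Delta\mathbf Y)$. Sylvester's determinant identity gives

$$F(\boldsymbol\psi)=\sum_a\log(1+\beta\psi_a)+f\big(\mathbf A^\top\operatorname{Diag}(h(\psi_a))\mathbf A\big).\tag{7}$$

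Since $\mathbf A^\top\mathbf A=\mathbf I$, the argument of $f$ lies in the convex set $0\preceq\mathbf Y\preceq\mathbf I/(1+\beta)$. On that set, $\mathbf I+\mathbf Y^{1/2}\boldsymbol\Delta\mathbf Y^{1/2}\succeq\mathbf I/(2\kappa)$. Consequently,

$$\mathbf T=(\mathbf I+\boldsymbol\Delta\mathbf Y)^{-1}\boldsymbol\Delta=\boldsymbol\Delta-\boldsymbol\Delta\mathbf Y^{1/2}(\mathbf I+\mathbf Y^{1/2}\boldsymbol\Delta\mathbf Y^{1/2})^{-1}\mathbf Y^{1/2}\boldsymbol\Delta$$

has norm at most $3\kappa^3$. The first two derivatives of $f$ in a direction $\mathbf Z$ are $\operatorname{Tr}(\mathbf T\mathbf Z)$ and $-\operatorname{Tr}(\mathbf T\mathbf Z\mathbf T\mathbf Z)$.

Let $\mathsf V=\frac1m\sum_a(\psi_a-\bar\psi)^2$. The argument of $f$ in (7) is $u\mathbf I+\mathbf Z$, where $u=\frac1m\sum_ah(\psi_a)$ and $\mathbf Z$ has zero diagonal. The entries of $\mathbf Z$ above the diagonal are distinct degree-two Fourier–Walsh coefficients of $a\mapsto h(\psi_a)$. Since $h$ is 1-Lipschitz, Bessel's inequality gives $\|\mathbf Z\|_F^2\le2\mathsf V$.

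At $\mathbf Y=u\mathbf I$, the matrix $\mathbf T$ is diagonal, so the first derivative in direction $\mathbf Z$ vanishes. Also, $|h''|\le2\beta$ gives $|u-h(\bar\psi)|\le\beta\mathsf V$. Thus

$$f(u\mathbf I+\mathbf Z)\le f(h(\bar\psi)\mathbf I)+(9\kappa^6+3\kappa^3v\beta)\mathsf V\le f(h(\bar\psi)\mathbf I)+12\kappa^6\mathsf V .$$

The second derivative of $\log(1+\beta t)$ is at most $-\beta^2/4$ on $[0,1]$. Hence

$$\sum_a\log(1+\beta\psi_a)\le m\log(1+\beta\bar\psi)-m\beta^2\mathsf V/8 .$$

Add the last two inequalities and use $m\beta^2/8=12\kappa^6$. ∎

## Appendix C: Proof of Lemma 3

**Step 1: The unperturbed function.** We use the following standard facts about the $t$-point Gauss–Radau rule on $[0,1]$ with a node at $0$ [19, 25.4.31].

- Its weights are positive, and the weight at $0$ is $1/t^2$.
- Its nodes are the zeros of $P_t(2z-1)+P_{t-1}(2z-1)$, where $P_t$ is the Legendre polynomial. There are $t-1$ distinct nodes in $(0,1)$.
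- For a smooth integrand, the integral minus the rule equals a positive constant times the $(2t-1)$-st derivative at some point of $[0,1]$.

No node equals $1/2$, because exactly one of $P_t(0)$ and $P_{t-1}(0)$ is nonzero.

Apply the rule to

$$\log x=\int_0^1e_z(x)\,dz,\qquad e_z(x)=\frac{x-1}{1+z(x-1)} .$$

Since $\partial_z^{2t-1}e_z=-(2t-1)!\,e_z^{2t}$, the error is a negative constant times $e_z(x)^{2t}$ for some $z\in[0,1]$.

Average the rules with $t=q$ and $t=2q$. The result has weight $c^\circ=5/(8q^2)<1/4$ at $0$. It has positive weights $\alpha_i$ at $p\ge2q-1$ distinct nodes $z_i^\circ\in(0,1)\setminus\{1/2\}$. With $z=1/(1+\mu)$, direct calculation gives

$$g_\mu(x)-g_\mu(1)=(\mu-1)^2e_z(x).$$

Set $\mu_i^\circ=1/z_i^\circ-1$ and $\nu_i=\alpha_i/(\mu_i^\circ-1)^2$. Define

$$U_\theta(x)=\log x-cx-\sum_i\nu_ig_{\mu_i}(x),$$

and let $U^\circ$ be this function at $\theta^\circ=(c^\circ,\mu_1^\circ,\dots,\mu_p^\circ)$. Then $U^\circ(x)-U^\circ(1)$ is the averaged quadrature error. In particular, it is $O((x-1)^{2q})$ near $1$.

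Take $x_1=2/c^\circ$, and choose $x_0\in(0,1/2)$ with $\log x_0\le U^\circ(1)-2$. Since $|e_z(x)|\ge|x-1|/\max\{1,x\}$, there is $\gamma>0$ such that

$$U^\circ(x)-U^\circ(1)\le-\gamma(x-1)^{2q},\qquad x\in[x_0,x_1].\tag{8}$$

**Step 2: Control of the Taylor coefficients.** Let $\mathcal T(\theta)\in\mathbb R^{2q-1}$ list the Taylor coefficients of $U_\theta$ at $1$, of orders $1,\dots,2q-1$. We claim that its derivative at $\theta^\circ$ is onto.

Use the coordinates $c$ and $z_i=1/(1+\mu_i)$. Node $i$ contributes $-\nu_i(1/z_i-2)^2(-z_i)^{j-1}$ to $\mathcal T_j$. Suppose that $\sum_ja_j\mathcal T_j$ has zero gradient at $\theta^\circ$. Its $c$-derivative gives $a_1=0$. Its other derivatives show that every $z_i^\circ$ is a critical point of

$$R(z)=\frac{(1-2z)^2}{z}\sum_{j=2}^{2q-1}a_j(-z)^{j-2}.$$

Now $R'(z)$ is $(1-2z)z^{-2}$ times a polynomial of degree at most $2q-2$. That polynomial has $p\ge2q-1$ roots, so $R$ is constant. Since $R(1/2)=0$, all $a_j$ vanish. This proves the claim.

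**Step 3: Correction of the perturbation.** Let $\eta_1=\min\{1,\gamma/(2\cdot4^q)\}$. Choose a closed ball $\Theta$ about $\theta^\circ$ on which $c\in[c^\circ/2,1/4]$, all $\mu_i>0$, and $|U_\theta-U^\circ|\le\eta_1/2$ on $\Omega$. By Step 2 and the implicit function theorem, there is a continuous map $\mathbf y\mapsto\theta(\mathbf y)\in\Theta$ on some ball $\|\mathbf y\|\le y_0$, with $\mathcal T(\theta(\mathbf y))=\mathbf y$.

At $\theta(\mathbf y)$, the corresponding coefficients of the perturbed function $U$ are $\mathbf y+\mathbf e(\mathbf y)$. By Cauchy's formula, $\mathbf e$ is continuous and $\|\mathbf e\|\le C_q\eta$. Choose $\eta\le\min\{\eta_1/4,y_0/C_q\}$. Brouwer's theorem gives a point with $\mathbf y=-\mathbf e(\mathbf y)$. Fix its parameter $\theta$.

The function $E=U-U^\circ$ satisfies $|E|\le\eta_1$ on $\Omega$, and its derivatives of orders $1,\dots,2q-1$ vanish at $1$. Therefore

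$$|E(x)-E(1)|\le2\eta_14^q|x-1|^{2q}\le\gamma|x-1|^{2q},\qquad x\in\Omega .$$

On the disk this follows from the maximum principle. Outside it, use $4^q|x-1|^{2q}\ge1$. Together with Step 1, this proves the lower bound in (3) and the upper bound on $[x_0,x_1]$.

For $x\ge x_1$, we have $U'(x)\le1/x-c\le0$. For $0<x\le x_0$,

$$U(x)\le\tilde f_\theta(x_0)\le\log x_0+1\le U^\circ(1)-1\le U(1).\qquad∎$$

## Appendix D: Proof of Theorem 1

**Step 1: Constants.** Apply Lemma 3 with $q=\lceil6/\delta\rceil$. Choose $\kappa\ge2$ such that all $\mu_i^2\in[1/\kappa,\kappa]$ on $\Theta$.

For an integer $N$, put $v=\sum_i\lceil N\nu_i\rceil$. Let $\boldsymbol\Lambda$ contain $\mu_i^2$ with multiplicity $\lceil N\nu_i\rceil$, and form $m$, $\beta$, and $\mathbf B=\mathbf B(\theta)$ as in Lemma 2. The eigenvalues $\xi_1,\dots,\xi_m$ of $\mathbf B$ are the numbers $\mu_i^2-1$ with these multiplicities, together with $m-v$ copies of $\beta$.

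As $N\to\infty$, we have $v\beta\to0$. Also, $m\beta^2$ is constant and $|g_{\sqrt{1+\beta}}|\le\beta^2$ on $\Omega$. We can therefore fix $N$ so that, throughout $\Theta\times\Omega$,

$$v\beta\le1,\qquad Nc\ge2,\qquad\Big|\frac1N\sum_{a=1}^mg_{\sqrt{1+\xi_a}}-\sum_i\nu_ig_{\mu_i}\Big|\le\frac\eta2 .\tag{9}$$

From now on, constants depend only on $\delta$, and $K$ is sufficiently large. All estimates are uniform in $\theta\in\Theta$ and $\tau\le K^{-1/2}$.

**Step 2: The index set.** Put

$$n=\lfloor K/m\rfloor,\quad K'=mn,\quad w=\tau^{\delta/2},\quad M=\lceil w/\tau\rceil .$$

Then $w\le K^{-\delta/4}$ and $w^{2q}\le\tau^6$. Divide the first $K'$ users into $m$ groups of size $n$.

On $\{0,\dots,M-1\}^n$, the $i$-th power sum takes at most $nM^i$ values. Hence some subset $\mathcal C$ of size at least $M^n/(nM)^{2q^2}$ has common power sums of orders $1,\dots,2q-1$. Let $\mathcal J=\mathcal C^m\times\{0\}^{K-K'}$. Since $nM\le\tau^{-3}$,

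$$|\mathcal J|\ge\tau^{-(1-\delta/2)(K-m)+6q^2m}\ge\tau^{-(1-\delta)K}.$$

Fix $\hat{\mathbf j}\in\mathcal C$. For $\omega>0$, define

$$\chi_\omega(x)=\frac{x^2}{\omega^2+x^2},\qquad\hat\psi(\omega)=\frac1n\sum_{i=1}^n\chi_\omega(1+\tau\hat j_i).$$

On $\Omega$ we have $|\chi_\omega|\le1$. On the disk $|x-1|\le1/2$, the function $\chi_\omega$ is analytic and bounded by $C/(1+\omega^2)$. Taylor expansion at $1$ therefore gives

$$|\hat\psi(\omega)-\chi_\omega(1)|\le\frac{Cw}{1+\omega^2}.\tag{10}$$

Since the power sums agree, it also gives

$$\Big|\frac1n\sum_{i=1}^n\chi_\omega(1+\tau j_i)-\hat\psi(\omega)\Big|\le\frac{Cw^{2q}}{1+\omega^2},\qquad\mathbf j\in\mathcal C .\tag{11}$$

**Step 3: The channels.** Set

$$\mathbf G_0=\mathbf I_{K'}+\mathbf B\otimes\frac{\mathbf 1\mathbf 1^\top}n,\qquad d_0=\frac{K'}N+\frac c2+\frac{\operatorname{Tr}\mathbf B}{2N},\qquad\sigma=\frac{K'}{Nd_0}.$$

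The matrix $\mathbf G_0$ is positive definite, with constant diagonal $1+\operatorname{Tr}\mathbf B/K'$. Define $s$ by

$$\frac s{1+s}=\sigma^2\Big(1+\frac{\operatorname{Tr}\mathbf B}{K'}\Big)=1-\frac{Nc}{K'}+O(K^{-2}).$$

Then

$$s=\frac K{Nc}+O(1)\in[1,K],\qquad d_0=\frac KN+O(1).\tag{12}$$

Let $\mathbf H$ be the positive definite square root of the block diagonal matrix with blocks $(1+s)\sigma^2\mathbf G_0$ and $s\mathbf I_{K-K'}$. Its columns have the norms and correlations stated in the theorem.

The last $K-K'$ users contribute separate terms to $\Psi$. Fix their $d_k$ at the maximizer of these terms, which is positive by (5). The polar factor is block diagonal, so their rates are always $\log(1+s)$. Write $\Psi_0(\mathbf x)$ for the remaining part of $\Psi$, with $d_k=d_0x_k$ for $k\le K'$.

**Step 4: A global upper bound.** Let $\psi_a(\omega)$ be the average of $\chi_\omega(x_k)$ over group $a$, and put $\mathbf X=\operatorname{Diag}(\mathbf x)$. Sylvester's identity gives

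$$\log\det(\mathbf I+\omega^{-2}\mathbf X\mathbf G_0\mathbf X)=\sum_{k\le K'}\log(1+x_k^2/\omega^2)+F(\boldsymbol\psi(\omega)).$$

Integrate, using $\int_0^\infty\log(1+x^2/\omega^2)\,d\omega=\pi x$ and $\sigma d_0=K'/N$. We obtain

$$\Psi_0(\mathbf x)=\sum_{k\le K'}\Big(\frac{2K'}Nx_k-\phi(d_0x_k)\Big)+\frac{2K'}{\pi N}\int_0^\infty F(\boldsymbol\psi(\omega))\,d\omega .\tag{13}$$

The function $F_0(t)=F(t\mathbf 1)=\sum_a\log(1+\xi_at)$ is concave. By Lemma 2,

$$F(\boldsymbol\psi)\le F_0(\hat\psi)+F_0'(\hat\psi)(\bar\psi-\hat\psi).\tag{14}$$

Substitute (14) into (13), and use

$$K'\bar\psi=\sum_{k\le K'}\chi_\omega(x_k),\qquad F_0'(t)=\operatorname{Tr}\mathbf B-\sum_a\frac{\xi_a^2t}{1+\xi_at},\qquad\frac2\pi\int_0^\infty\chi_\omega(x)\,d\omega=x .$$

All integrals converge, since the integrands are $O(1/(1+\omega^2))$ for fixed $\mathbf x$. By the definition of $d_0$, the result is

$$\Psi_0(\mathbf x)\le A_0+\sum_{k\le K'}U(x_k),\qquad U(x)=\tilde f_\theta(x)-cx-\tilde g_\theta(x).\tag{15}$$

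Here $A_0$ is independent of $\mathbf x$, and

$$\tilde f_\theta(x)=2d_0(x-1)-\phi(d_0x)+\phi(d_0),$$

$$\tilde g_\theta(x)=\frac2{\pi N}\sum_a\int_0^\infty\frac{\xi_a^2\hat\psi(\omega)}{1+\xi_a\hat\psi(\omega)}\,\chi_\omega(x)\,d\omega .$$

**Step 5: The choice of $\theta$.** We check the hypotheses of Lemma 3. Both functions are analytic on $\operatorname{Re}x>0$ and jointly continuous in $(\theta,x)$. We have $\tilde f_\theta(1)=0$ and

$$x\tilde f_\theta'(x)=1-\frac1{2d_0x+\sqrt{1+4d_0^2x^2}} .$$

Thus $0\le\tilde f_\theta'(x)\le1/x$ for $x>0$, and $|\tilde f_\theta-\log|=O(1/K)$ on $\Omega$.

The function $\tilde g_\theta$ is nonnegative and nondecreasing on $(0,\infty)$. For $\mu^2=1+\xi$,

$$\frac2\pi\int_0^\infty\frac{\xi^2\chi_\omega(1)}{1+\xi\chi_\omega(1)}\chi_\omega(x)\,d\omega=\frac2\pi\int_0^\infty\frac{\xi^2x^2\,d\omega}{(\omega^2+\mu^2)(\omega^2+x^2)}=g_\mu(x).$$

Since $1+\xi_at\ge1/\kappa$ on $[0,1]$, (9) and (10) give

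$$\Big|\tilde g_\theta-\sum_i\nu_ig_{\mu_i}\Big|\le\eta/2+Cw\le\eta\quad\text{on }\Omega .$$

Lemma 3 now supplies a parameter $\theta$ for which (3) holds. This fixes the instance. By (15), $\sup\Psi_0\le A_0+K'U(1)$.

**Step 6: The plateau points.** For $\mathbf j\in\mathcal J$, put $x_k=1+\tau j_k\in[1,1+w]$. Both sides of (14) are Lipschitz in $\boldsymbol\psi\in[0,1]^m$, and they agree at $\hat\psi\mathbf 1$. By (11), the slack in (15) is at most $CKw^{2q}$. Using (3) and $K\le\tau^{-2}$, we get

$$\Psi_0(\mathbf x)\ge A_0+K'U(1)-CKw^{2q}\ge\sup\Psi_0-C\tau^4 .$$

Let $\mathbf V^{\mathbf j}$ be the point given by Lemma 1(b). By Lemma 1(c),

$$\Phi(\mathbf V^{\mathbf j})-\Phi^\star\le C\tau^4+3\tau^3/K\le\tau^3,$$

which proves (i).

For $k\le K'$, Lemma 1(b) also gives $|r_k^{\mathbf j}-\log\lambda(d_0x_k)|\le C\tau^2\le\tau/8$. The derivative of $\log\lambda(d_0x)$ is

$$\frac1x\cdot\frac{2\lambda(d_0x)-2}{2\lambda(d_0x)-1},$$

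which lies in $[1/2,1]$ on $[1,1+w]$. This proves (ii).

Finally, (12) and $c\le1/4$ give, for $k\le K'$,

$$1+I_k^{\mathbf j}=(1+s)e^{-r_k^{\mathbf j}}=\frac{1+o(1)}c\ge2 .$$

The other users have constant rates, so (iii) holds. ∎

## Appendix E: Proof of Theorem 2

Apply Theorem 1 with $\delta/2$. Take $\tau=\epsilon/K$ for (a) and $\tau=\sqrt{\epsilon/K}$ for (b). In both cases, $\tau^3\le\epsilon$. We first show that two plateau points covered by one member of a certificate satisfy

$$\|\mathbf j-\mathbf j'\|_1\le48K.\tag{16}$$

**Box certificates.** Suppose that $\mathcal Q$ contains both SINR vectors. Take $\mathbf R=\mathbf I$ and average the two sets of matrices $\mathbf W_k$.

Fix $k$. Let $\gamma\le\gamma'$ be its two SINRs, let $J,J'$ be the corresponding values of $1+I_k$, and put $\Delta=\gamma'-\gamma$. At the averaged matrices,

$$S_k=\frac{\gamma J+\gamma'J'}2,\qquad1+I_k=\frac{J+J'}2 .$$

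Choose $\Gamma_k=\gamma+2\Delta/3$. Then

$$S_k-\Gamma_k-\gamma I_k=\Delta\Big(\frac{J'}2-\frac23\Big)\ge0,$$

$$S_k-\Gamma_k-\gamma'I_k+(\gamma'-\Gamma_k)b_k=\Delta\Big(\frac{1+b_k}3-\frac J2\Big)\ge0 .$$

The first inequality uses (iii). The second uses $J\le1+s$, $b_k=Ks$, $s\ge1$, and $K\ge3$. Thus (2) holds for the interval $[\gamma,\gamma']$. Since $0\le I_k\le b_k$, it also holds for the larger interval $[\ell_k,u_k]$.

By concavity, $\log(1+\Gamma_k)$ exceeds the mean of the two rates by at least $|r_k^{\mathbf j}-r_k^{\mathbf j'}|/6$. By (i) and (ii), the value of $\mathrm{MER}(\mathcal Q)$ is therefore at most

$$\Phi^\star+\epsilon-\frac\tau{24}\|\mathbf j-\mathbf j'\|_1 .$$

It is also at least $\Phi^\star-\epsilon$, which gives (16).

**Convex certificates.** A convex set containing both points contains their midpoint. For $|r-r'|\le1$,

$$\log\frac{e^r+e^{r'}}2-\frac{r+r'}2=\log\cosh\frac{r-r'}2\ge\frac{(r-r')^2}9 .$$

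By (i) and (ii), the objective at the midpoint is at most

$$\Phi^\star+\epsilon-\frac{\tau^2}{144}\|\mathbf j-\mathbf j'\|_2^2 .$$

Hence $\|\mathbf j-\mathbf j'\|_2^2\le288K$, and Cauchy–Schwarz gives (16).

**Counting.** The number of integer vectors of $\ell_1$-norm at most $48K$ is at most

$$e^{48K}\Big(\sum_{i\in\mathbb Z}e^{-|i|}\Big)^K\le e^{49K}.$$

Every certificate therefore has at least $e^{-49K}\tau^{-(1-\delta/2)K}$ members. This is at least $\tau^{-(1-\delta)K}$ once $K^{\delta/4}\ge e^{49}$. ∎

## Appendix F: Proof of Theorem 3

The algorithm of [1] selects a box of least MER value. It obtains a feasible point from the relaxed solution by setting

$$\hat\Gamma_k=\frac{\Gamma_k+\ell_kI_k}{1+I_k}\in[\ell_k,\Gamma_k].$$

It then bisects a coordinate $k^*$ that maximizes $(1+\Gamma_k)/(1+\hat\Gamma_k)$. Its optimality gap is thus at most $K\log\frac{1+u_{k^*}}{1+\ell_{k^*}}$.

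Measure lengths in the coordinates $\log(1+\Gamma_k)$. A side that is split has length at least $\epsilon/K$. Each of its two parts has length at least

$$\log\frac2{1+e^{-\epsilon/K}}\ge\frac\epsilon{3K}.$$

The initial sides have length at most $L$. Ignoring sides of length zero, every leaf occupies at least a fraction $\min\{1,\epsilon/(3KL)\}^K$ of the initial volume. This proves the first bound.

In ratio branching, Lemma 4 shows that a box is split only if $\sum_k\Delta_k^2>16\epsilon$. Its longest side then exceeds $4\sqrt{\epsilon/K}$. Every side of every leaf is therefore either unsplit, with length $2L$, or longer than $2\sqrt{\epsilon/K}$. Comparing volumes proves the second bound.

At termination, the leaf relaxations cover the feasible set by Lemma 4. Each has value at least the best feasible value minus $\epsilon$. They form a convex certificate, and the returned point is $\epsilon$-optimal. ∎
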